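\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\Sc}{\mathcal{S}}

\title{A Short Proof of the Regret Bound for\\ Intrusion Detection Games with Uncertain Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a defender who repeatedly orients sensors against an intruder without knowing how reliable the sensors are. For identical sensors, Bhargav, Sundaram and Ghasemi gave a high-probability $\tilde O(\sqrt T)$ regret bound for the rule that plays a minimax strategy of the estimated game. Their proof separates two kinds of intruder and imports a perturbation theorem for each. We give a short proof that covers every intruder at once, with the smaller of their two constants. The only game theory it uses is that the value of a matrix is monotone in the entries and shifts with them, and the only result it quotes is Hoeffding's inequality. Both proofs need one sensor reading per round on average. This condition is unstated in the original theorem, and we show that the theorem is false without it. Finally, we use the same comparison of values to prove the companion bound for heterogeneous sensors, in expectation and with its stated constant.
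\end{abstract}

\textbf{Keywords:} Zero-Sum Games, Regret Bounds, Sensor Scheduling, Bandit Feedback

\section{Introduction}
A fixed schedule of directional sensors leaves gaps that an intruder can exploit. The defender should therefore randomize, and the right distribution is a minimax strategy of a zero-sum game. The payoffs of this game depend on detection probabilities, which may have to be learned while the game is played. Bhargav, Sundaram and Ghasemi \cite{BSG} formulated this problem and bounded the cost of learning. We take as their main theorem the high-probability regret bound \cite[Theorem 6]{BSG}, which does not depend on the number of strategies of either player. Our purpose is to prove it more simply.

\subsection{Related Work}
We describe the existing proof first, and then the origins of the ideas that we use.

\noindent\textbf{Intrusion Detection Games:} The proof of \cite[Theorem 6]{BSG} compares an equilibrium pair of the true game with one of the estimated game. It splits the regret of a round into three terms when the intruder plays an equilibrium strategy, and into two terms otherwise. Each case is closed by a different theorem of \cite{LMM}. We know of no other proof; the sequel \cite{BGS} concerns placement and scheduling with known sensor models. The paper \cite{BSG} also bounds the regret for heterogeneous sensors (Theorem 9), which we treat below. Its analysis of a weighted majority solver for known payoffs (Theorem 4) is not revisited here.

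\noindent\textbf{Learning in Matrix Games:} Monotonicity of the value and its behavior under shifts are classical, and the resulting Lipschitz property appears in \cite{Shapley}. O'Donoghue, Lattimore and Osband \cite{OLO} use monotonicity to analyze optimistic play, and theirs is the argument closest to ours. Our Lemma \ref{lem:compare} is their comparison applied after a shift, so that the estimate need not be optimistic. Maiti, Jamieson and Ratliff \cite{MJR} prove $\sqrt T$ lower bounds for playing the equilibrium of an empirical matrix in general matrix games.

\noindent\textbf{Greedy Play and Adaptive Sampling:} Greedy play in bandits with one unknown scalar is studied in \cite{MRT}. Slivkins, Xu and Zuo \cite{SXZ} characterize when greedy play fails in structured bandits, and Proposition \ref{prop:needed} is an example of this familiar failure. Indexing estimates by sample size rather than by time is a standard device in bandit analysis \cite{ACF,LS}.

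\subsection{Contributions}
First, we replace the two cases, their decompositions and both perturbation theorems by one inequality with a two-line proof (Lemma \ref{lem:compare}). No equilibrium of the true game appears in the argument. Second, we deduce the main theorem from this inequality and one union bound (Theorem \ref{thm:main}). The constant $5\sqrt2$ of \cite{BSG} becomes $2\sqrt2$, and the largest coverage count is replaced by the spread of the counts. Third, we show that the sampling condition used in both proofs cannot be dropped (Proposition \ref{prop:needed}). Finally, we apply the same inequality to heterogeneous sensors (Theorem \ref{thm:hetero}). The whole proof of the main theorem is in Appendices \ref{pf:compare} and \ref{pf:main}.

\section{Problem Formulation}
We use the model of \cite{BSG}. Each sensor in a finite set $\Sc$ has a finite set $\Theta$ of orientations. The defender selects a joint orientation $i\in I=\Theta^{\Sc}$ at cost $c_i$, and the intruder selects a path $j$ from a finite set $J$ at cost $r_j$. Sensor $l$ then covers $V_{ij,l}$ nodes of the path. This number depends on $i$ only through the orientation of sensor $l$. For a vector $q$ of detection probabilities, define
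\begin{equation}\label{eq:A}
A(q)_{ij}=\sum_{l\in\Sc}V_{ij,l}\log(1-q_l)+c_i-r_j .
\end{equation}
The defender is the minimizer in the game $A=A(p)$, and knows everything in \eqref{eq:A} except the true vector $p$.

Let $X$ and $Y$ be the probability simplices on $I$ and $J$. The \emph{value} of a matrix $M$ is $v(M)=\min_{x\in X}\max_{y\in Y}x^\top My$, and a minimizing $x$ is called \emph{minimax} for $M$. In round $t$ the players choose $x_t\in X$ and $y_t\in Y$ on the basis of the past; the intruder may also know $A$ and $x_t$. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are drawn independently. The defender sees $j_t$ and receives $V_{i_tj_t,l}$ binary readings from each sensor $l$. The regret is
\begin{equation}\label{eq:regret}
\RT=\sum_{t=1}^T\bigl(x_t^\top Ay_t-v(A)\bigr).
\end{equation}

\textbf{Assumption 1:} Each $p_l$ lies in a known interval $[p_{\min,l},p_{\max,l}]\subset(0,1)$. Each reading of sensor $l$ is Bernoulli with mean $p_l$, independently of all preceding actions and readings.

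\medskip
The following lemma is all that we need to know about games. Proofs are collected in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:compare}
Let $x$ be minimax for a matrix $M$, and let $D=A-M$. Then, for every $y\in Y$,
\[
x^\top Ay-v(A)\le x^\top Dy-\min_{i,j}D_{ij}.
\]
\end{lemma}

\section{Online Learning for Unknown Sensor Models}
We begin with homogeneous sensors, which share one detection probability $p\in[p_{\min},p_{\max}]$. Here $A(q)_{ij}=V_{ij}\log(1-q)+c_i-r_j$, where $V_{ij}=\sum_lV_{ij,l}$. Let $V_{\max}$ and $V_{\min}\ge0$ be the largest and smallest entries of $V$. Algorithm \ref{alg:greedy} restates \cite[Algorithm 2]{BSG}. When there are no readings yet, we allow any fixed initial estimate in $[p_{\min},p_{\max}]$.

\begin{algorithm}[!h]
\caption{Greedy Play for Homogeneous Sensors \cite{BSG}}\label{alg:greedy}
\For{$t=1,\dots,T$}{
Let $\hat p_t$ be the mean of all readings so far, clipped to $[p_{\min},p_{\max}]$\\
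Let $x_t$ be minimax for $A(\hat p_t)$\\
Play $i_t\sim x_t$ and store the $V_{i_tj_t}$ new readings
}
\end{algorithm}

\textbf{Assumption 2:} At the start of each round $t$, the defender holds at least $t-1$ readings.

\medskip
This holds, for example, when all $V_{ij}\ge1$. It is not listed in \cite[Theorem 6]{BSG}, but the proof there relies on it: that proof divides by $V_{i_tj_t}$, and replaces the mean number of readings per round by $1$.

\begin{theorem}\label{thm:main}
Let Assumptions 1 and 2 hold, and let $T\ge1$ and $\alpha\in(0,1)$. Against any intruder, with probability at least $1-\alpha$, Algorithm \ref{alg:greedy} satisfies
\[
\RT\le\frac{2\sqrt2\,(V_{\max}-V_{\min})}{1-p_{\max}}\sqrt{T\log\frac{2T}{\alpha}} .
\]
\end{theorem}

The numerator in \cite[Theorem 6]{BSG} is $5\sqrt2\,V_{\max}$ when the intruder plays an equilibrium strategy, and $2\sqrt2\,V_{\max}$ otherwise. Both parts therefore follow from Theorem \ref{thm:main}. Neither part is true under Assumption 1 alone.

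\begin{proposition}\label{prop:needed}
Let $[p_{\min},p_{\max}]=[0.1,0.9]$. For every initial estimate there is a $2\times2$ game, with entries in $[0,1]$ and satisfying Assumption 1, in which Algorithm \ref{alg:greedy} has
\[
\Prob\bigl(\RT\ge0.09(T-1)-0.1\bigr)\ge\tfrac12
\]
for every $T$ and every intruder.
\end{proposition}

\begin{remark}
The proof in \cite{BSG} applies Hoeffding's inequality at a sample size that depends on the earlier readings. Ours applies it only at deterministic sample sizes. That proof also writes the estimate as a mean of per-round means, instead of a pooled mean. Appendix \ref{pf:main} covers this estimator too: take $Z_n$ there to be the mean reading of round $n$. Both proofs treat the estimated game as solved exactly. If $x_t$ is only minimax to within $\epsilon_t$, our argument adds $\sum_t\epsilon_t$ to the bound.
\end{remark}

We turn to heterogeneous sensors, where Assumption 2 is not needed because the defender explores. The optimistic rule of \cite{BSG} is restated as Algorithm \ref{alg:ucb} in Appendix \ref{app:ucb}. Put $V_{\max,l}=\max_{i,j}V_{ij,l}$ and $C=(\max_lV_{\max,l})/(1-\max_lp_{\max,l})$.

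\begin{theorem}\label{thm:hetero}
Let Assumption 1 hold and, as in \cite{BSG}, let $A$ have entries in $[0,1]$. Let $T\ge|\Sc||\Theta||J|\ge2$ and $\delta=1/(2T^2|\Sc||\Theta||J|)$. Against any intruder, Algorithm \ref{alg:ucb} satisfies
\[
\E\,\RT\le1+C|\Sc|\sqrt{2|\Theta||J|\,T\log(4T^2|\Sc||\Theta||J|)} .
\]
\end{theorem}

\begin{remark}
This is the bound of \cite[Theorem 9]{BSG}, whose statement has no probability qualifier. We read it in expectation, as in the theorem of \cite{OLO} that it adapts. The proof in \cite{BSG} also mentions probability $1-\delta$, and we do not claim that version. That proof bounds the gap between the optimistic and true matrices by the exploration bonus alone, which leaves out the estimation error. We show that the term $-\min D_{ij}$ in Lemma \ref{lem:compare} pays for this error. For this second theorem we therefore offer a complete proof of the stated constant, not a shorter one.
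\end{remark}

\section{Conclusions}
A defender who solves the wrong game loses at most the spread of the entries of the error matrix. For homogeneous sensors that matrix is a scalar multiple of the coverage matrix, so the regret bound of \cite{BSG} reduces to estimating the bias of one coin. The bound needs a steady supply of readings, and greedy play can have linear regret without one. Optimistic play needs no such supply, and the same comparison bounds its expected regret.

\begin{thebibliography}{99}
\bibitem{BSG} J.~Bhargav, S.~Sundaram, and M.~Ghasemi, ``Sensor scheduling in intrusion detection games with uncertain payoffs,'' arXiv:2504.14725, 2025.
\bibitem{LMM} R.~J. Lipton, E.~Markakis, and A.~Mehta, ``On stability properties of economic solution concepts,'' manuscript, 2006.
\bibitem{BGS} J.~Bhargav, M.~Ghasemi, and S.~Sundaram, ``A unified framework for joint sensor placement and scheduling for intrusion detection,'' arXiv:2606.19695, 2026.
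\bibitem{Shapley} L.~S. Shapley, ``Stochastic games,'' \emph{Proceedings of the National Academy of Sciences}, vol.~39, pp.~1095--1100, 1953.
\bibitem{OLO} B.~O'Donoghue, T.~Lattimore, and I.~Osband, ``Matrix games with bandit feedback,'' in \emph{Uncertainty in Artificial Intelligence}, 2021. arXiv:2006.05145.
\bibitem{MJR} A.~Maiti, K.~Jamieson, and L.~J. Ratliff, ``On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback,'' arXiv:2306.13233.
\bibitem{MRT} A.~J. Mersereau, P.~Rusmevichientong, and J.~N. Tsitsiklis, ``A structured multiarmed bandit problem and the greedy policy,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~12, 2009.
\bibitem{SXZ} A.~Slivkins, Y.~Xu, and S.~Zuo, ``Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure,'' arXiv:2503.04010, 2025.
\bibitem{ACF} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.
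\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, pp.~13--30, 1963.
\bibitem{Ville} J.~Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\end{thebibliography}

\appendix
\section{The Algorithm for Heterogeneous Sensors}\label{app:ucb}
The \emph{cell} of sensor $l$ under $(i,j)$ is the element of $\Theta\times J$ formed by its orientation in $i$ and the path $j$. Let $n^t_{ij,l}$ be the number of rounds before $t$ in which sensor $l$ was in that cell, whether or not it covered a node. This is the reading of the counters that the summation in the proof of \cite[Theorem 9]{BSG} requires: each sensor has $|\Theta||J|$ counters, and one of them advances in each round. Set
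\[
C_l=\frac{V_{\max,l}}{1-p_{\max,l}}\le C,\qquad b=\sqrt{\tfrac12\log(2/\delta)},\qquad w(k)=\frac1{\sqrt{\max(1,k)}} .
\]
Algorithm 3 of \cite{BSG} adds a bonus to an estimate of $-A$. We write it for the minimizing player, so the bonus is subtracted. Initial estimates are again arbitrary points of the known intervals.

\begin{algorithm}[!h]
\caption{Optimistic Play for Heterogeneous Sensors \cite{BSG}}\label{alg:ucb}
\For{$t=1,\dots,T$}{
For each $l$, let $\hat p_{t,l}$ be the mean reading of sensor $l$ so far, clipped to $[p_{\min,l},p_{\max,l}]$\\
Set $(M_t)_{ij}=A(\hat p_t)_{ij}-b\sum_lC_l\,w(n^t_{ij,l})$, and let $x_t$ be minimax for $M_t$\\
Play $i_t\sim x_t$, observe $j_t$, and store the new readings
}
\end{algorithm}

\section{Theoretical Proofs}\label{app:proofs}
We quote Hoeffding's inequality \cite{Hoeffding} in the following form. If $Z_1,Z_2,\ldots\in[0,1]$ and $\E[Z_n\mid Z_1,\dots,Z_{n-1}]=p$ for all $n$, then the mean $\bar Z_n$ of the first $n$ terms satisfies $\Prob(|\bar Z_n-p|\ge u)\le2e^{-2nu^2}$ for $u>0$.

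\subsection{Lemma \ref{lem:compare}}\label{pf:compare}
\begin{proof}
Let $d=\min_{i,j}D_{ij}$. Since $M_{ij}\le A_{ij}-d$ for all $i,j$, we have $x^\top My\le v(M)\le v(A)-d$. Add $x^\top Dy$ to both sides.
\end{proof}

\subsection{Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
The matrix $A-A(\hat p_t)$ is $V$ times the scalar $\log(1-p)-\log(1-\hat p_t)$. Lemma \ref{lem:compare} and the mean value theorem give
\begin{equation}\label{eq:round}
x_t^\top Ay_t-v(A)\le\frac{V_{\max}-V_{\min}}{1-p_{\max}}\,|\hat p_t-p| .
\end{equation}
List the readings in order of arrival as $Z_1,Z_2,\dots$, continuing with fresh Bernoulli($p$) variables after the game ends. Put $L=\log(2T/\alpha)>\frac12$. By Hoeffding's inequality, the event
\[
|\bar Z_n-p|\le\sqrt{L/\min(n,T)}\quad\text{for all }n\ge1
\]
fails with probability at most
\[
2Te^{-2L}+2\int_T^\infty e^{-2Ls/T}\,ds=\Bigl(2+\frac1L\Bigr)\frac{\alpha^2}{4T}\le\alpha .
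\]
On this event, $|\hat p_t-p|\le\sqrt{2L/t}$ for every $t\le T$. For $t=1$ this holds because $2L>1$. For $t\ge2$ it holds because $\hat p_t$ is a clipped $\bar Z_n$ with $\min(n,T)\ge t-1\ge t/2$, and clipping cannot increase the distance to $p$. Now sum \eqref{eq:round} over $t$ and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.
\end{proof}

\subsection{Proposition \ref{prop:needed}}
\begin{proof}
Take one sensor with $p=\frac12$, and two paths with costs $0$ and $0.1$. Orientation 1 covers one node of each path and costs $1$. Orientation 2 covers nothing and costs $c\in\{0.5,0.6\}$, chosen so that $c\ne1+\log(1-\hat p_1)$. Then
\[
A=\begin{pmatrix}1-\log2&0.9-\log2\\ c&c-0.1\end{pmatrix},\qquad v(A)=1-\log2<0.31 .
\]
The rows of $A(q)$ differ by the constant $1+\log(1-q)-c$, so $x_1$ is pure. If it is row 2, no reading arrives and row 2 is played forever. If it is row 1, then with probability $\frac12$ the reading is $0$ and the estimate becomes $0.1$. Since $1+\log0.9>c$, row 2 is then played in every later round. A round with row 2 has regret at least $0.4-0.31=0.09$, and the first round has regret at least $-0.1$.
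\end{proof}

\subsection{Theorem \ref{thm:hetero}}
We use the standard maximal form of Hoeffding's inequality: for $k\ge1$ and $u>0$,
\begin{equation}\label{eq:maximal}
\Prob\bigl(|\bar Z_n-p|\ge u\text{ for some }n\ge k\bigr)\le2e^{-2ku^2}.
\end{equation}
Indeed, Hoeffding's bound $\E[e^{\lambda(Z_n-p)}\mid Z_1,\dots,Z_{n-1}]\le e^{\lambda^2/8}$ makes both processes $\exp(\pm4un(\bar Z_n-p)-2nu^2)$ nonnegative supermartingales starting at $1$. On the event in \eqref{eq:maximal}, one of them reaches $e^{2ku^2}$. Such a process reaches a level $z>0$ with probability at most $1/z$ \cite{Ville}.

\begin{proof}
Put $K=|\Theta||J|$. Then $e^{2b^2}=4T^2|\Sc|K\ge8T^2$, so $b\ge1$, and the claimed bound is $1+2C|\Sc|b\sqrt{KT}$. Sensors with $C_l=0$ do not contribute to $A-M_t$ and are omitted below. If none remains, then $\RT\le0$. Otherwise $C\ge1$ and the bound exceeds $\sqrt{8T}$. As $\RT\le T$, we may assume $T\ge8$.

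\emph{Estimation.} Fix a sensor and suppress its index. Call a round \emph{active} if this sensor gives a reading, and \emph{idle} otherwise. Let $N_t$ count the active rounds before $t$, and put
\[
\bar w(k)=w\bigl(\min(k,\lfloor T/2\rfloor)\bigr),\qquad \xi_t=\frac{|\hat p_t-p|}{\bar w(N_t)},\qquad \xi=\max_{t\le T}\xi_t .
\]
The estimate $\hat p_t$ uses at least $N_t$ readings, and $\xi_t\le1$ if $N_t=0$. Applying \eqref{eq:maximal} to this sensor's readings for $k=1,\dots,\lfloor T/2\rfloor$ gives $\Prob(\xi>u)\le Te^{-2u^2}$ for $u\ge1$. Since $\log T\ge2$,
\begin{equation}\label{eq:xi}
\E[2\xi^2]\le\log T+\int_{\log T}^\infty Te^{-s}\,ds=\log(eT)\le\log(\sqrt8\,T)\le b^2 .
\end{equation}
Call round $t$ \emph{good} if $\xi_t\le b$ for every sensor. This is determined before $(i_t,j_t)$ is drawn, and fails with probability at most $|\Sc|Te^{-2b^2}\le1/T$. The other rounds thus contribute at most $1$ to $\E\,\RT$.

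\emph{One good round.} Let $n_t(a)$ be the counter of cell $a$, and let $\rho(a)\in[0,1]$ be its coverage count divided by $V_{\max,l}$. To an entry of $A-M_t$ at which its cell is $a$, the sensor contributes $C_lD_t(a)$, where
\[
D_t(a)=\rho(a)\varepsilon_t+b\,w(n_t(a)),\qquad \varepsilon_t=(1-p_{\max,l})\log\frac{1-p}{1-\hat p_t}.
\]
The mean value theorem gives $|\varepsilon_t|\le\xi_t\bar w(N_t)$. Let $a_t$ be the cell played, and let $m_t$ count the earlier rounds of the same kind (active or idle) as round $t$. We claim that, in a good round, every cell $a$ satisfies
\begin{equation}\label{eq:G}
D_t(a_t)-D_t(a)\le G_t:=b\,w(n_t(a_t))-b\,w(t-1)+\xi_t\bar w(m_t).
\end{equation}
If the round is active, then $m_t=N_t$, and \eqref{eq:G} follows from $|\rho(a_t)-\rho(a)|\le1$ and $n_t(a)\le t-1$. If it is idle, then $\rho(a_t)=0$. Since $m_t\le t-1$, it then suffices to show $D_t(a)\ge f(t-1)$, where
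\[
f=bw-\xi_t\bar w=(b-\xi_t)w+\xi_t(w-\bar w)
\]
is nonincreasing. If $\rho(a)=0$, then $D_t(a)\ge b\,w(t-1)\ge f(t-1)$. If $\rho(a)>0$, then $n_t(a)\le N_t$, so $D_t(a)\ge f(N_t)\ge f(t-1)$. This proves \eqref{eq:G}.

Write $G_{t,l}$ for the quantity $G_t$ of sensor $l$. By Lemma \ref{lem:compare}, the regret of a good round is at most the mean of $\sum_lC_lG_{t,l}$ over the draw of $(i_t,j_t)$. As $G_{t,l}\ge0$ in every round,
\begin{equation}\label{eq:total}
\E\,\RT\le1+\sum_lC_l\,\E\sum_{t=1}^TG_{t,l}.
\end{equation}

\emph{Summation.} Let $W(N)=\sum_{k=0}^{N-1}w(k)\le2\sqrt N$. For $N\ge1$ we have $W(N+1)/W(N)\ge1+\frac1{2N}\ge\sqrt{1+1/N}$, so $W(N)/\sqrt N$ is nondecreasing. By Cauchy--Schwarz, nonnegative integers $T_1,\dots,T_k$ with sum $T$ therefore satisfy $\sum_sW(T_s)\le\sqrt k\,W(T)$. Grouping the rounds by cell gives
\[
\sum_tw(n_t(a_t))\le\sqrt K\,W(T).
\]
The sequence $m_t$ takes each value at most twice, so $\sum_t\bar w(m_t)$ is largest for the values $0,0,1,1,\dots$. Hence
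\[
\sum_t\bar w(m_t)\le W(\lceil T/2\rceil)+W(\lfloor T/2\rfloor)\le\sqrt2\,W(T).
\]
Finally, $\sum_tw(t-1)=W(T)$, and $\sqrt2\,\E\xi\le b$ by \eqref{eq:xi}. Thus
\[
\E\sum_tG_t\le\bigl(b\sqrt K-b+\sqrt2\,\E\xi\bigr)W(T)\le2b\sqrt{KT}.
\]
Substituting this in \eqref{eq:total} proves the theorem.
\end{proof}

\end{document}
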